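# MULTIPLIER RULES FOR CONTINUOUS AND SEMICONTINUOUS DATA AND WEAK-STAR DERIVED SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a Banach space with separable dual, we determine which closed affine sets $A$ can contain all Fréchet subderivatives of the cost and the inequality constraints of an optimization problem near a local solution. For uniformly continuous data the condition is $0\in A$. For lower semicontinuous data, $0$ must lie in the weak-star closure of $A$. For continuous data, it is necessary and sufficient that $0$ lie in the norm closure of the *second* weak-star derived set of $A$. We also show that the fuzzy multiplier rule of Borwein, Treiman and Zhu, with weak neighborhoods as originally stated, characterizes reflexivity. In every nonreflexive space with a Gâteaux smooth norm it fails for all bornologies, with continuous data and one constraint.

## 1. INTRODUCTION

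A fuzzy multiplier rule says that, near a solution of a constrained problem, some convex combination of subderivatives of the data is small. We call such a combination a *residual*. Borwein, Treiman and Zhu [2, Theorem 2.1] proved that in a reflexive space the residual can be placed in any weak neighborhood of $0$. They needed no constraint qualification, and only lower semicontinuity of the cost and the inequality constraints. They asked whether their result extends completely to smooth Banach spaces. We study how small the residual can be made outside reflexive spaces, and how much continuity of the data helps.

Several answers are known. With weak-star neighborhoods, the rule for Fréchet subderivatives holds in every Asplund space, by Ngai and Théra [11]; see also Zhu [18]. The residual can be made small in norm under uniformity assumptions, of which [8] gives a recent account. Vanderwerff and Zhu [15] showed that lower semicontinuity does not suffice for smallness in norm in infinite dimensions, and Borwein and Zhu [3] gave convex counterexamples to the limiting calculus. These results do not say where between the norm and weak-star topologies the truth lies for continuous data.

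We test multiplier rules against affine sets. If a closed affine set $A\subset X^*$ contains all nearby subderivatives of the data, then it contains every residual. No valid rule can then force the residual off $A$. When $X^*$ is separable, we find exactly which sets $A$ occur. The answer involves the weak-star derived sets of Mazurkiewicz [10] and Banach [1]. With continuous data, $0$ can be reached from $A$ by taking weak-star sequential limits twice and then a norm closure, and every closed affine set with this property occurs. With semicontinuous data, the whole weak-star closure is needed. The two answers differ in every space with separable dual that is not quasi-reflexive, for example in $c_0$.

The condition for continuous data is necessary for all convex sets $A$ in all Asplund spaces. Its converse rests on a decomposition theorem, of which the following is a special case. If $X$ is separable and $M$ is a closed norming subspace of $X^*$, then *every* nonnegative continuous function on $X$ is a sum of two continuous functions whose Fréchet subderivatives all lie in $M$.

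These results are in Section 2. In Section 3 we drop separability and allow subderivatives for any bornology. On each nonreflexive space with a Gâteaux smooth norm we construct a continuous $f$ such that the subderivatives of $f$ and of $-f$ all lie in one closed half-space that misses $0$. So the question of [2], read with weak neighborhoods, has a negative answer in each such space. The construction uses only Lemma 2.8 from Section 2.

## 2. EXACT CONDITIONS IN SPACES WITH SEPARABLE DUAL

Throughout, $X$ is a real Banach space, and $B_X$, $B_{X^*}$ are closed unit balls. For $g:X\to R\cup\{\infty\}$ finite at $x$, we write $p\in D_Fg(x)$, and call $p$ a *Fréchet subderivative*, if
$$\liminf_{h\to0}\frac{g(x+h)-g(x)-\langle p,h\rangle}{\|h\|}\ge0 .$$
This includes the viscosity Fréchet subderivatives of [2], so our examples apply to those too.

For $A\subset X^*$, let $\operatorname{cl}A$ and $\operatorname{cl}^*A$ be the norm and weak-star closures. The *weak-star derived sets* are
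$$A^{(1)}:=\bigcup_{n\ge1}\operatorname{cl}^*(A\cap nB_{X^*}),\qquad A^{(k+1)}:=(A^{(k)})^{(1)} .$$
For separable $X$, the set $A^{(1)}$ consists of the weak-star limits of sequences in $A$. The operation preserves convex sets and linear subspaces, commutes with translations, and satisfies $(\operatorname{cl}A)^{(1)}=A^{(1)}$.

Our problem, with lower semicontinuous data $g_i:X\to R\cup\{\infty\}$, is
$$\mathcal P:\qquad\text{minimize } g_0(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,N .$$
A continuous equality constraint may be entered as two inequalities. We say that $A\subset X^*$ *carries* $\mathcal P$ if there is a local solution $\bar x$, with $g_0(\bar x)$ finite, such that
$$D_Fg_i(x)\subset A\qquad\text{for } i=0,\dots,N\text{ and all }x\text{ near }\bar x .$$
Conditions on the data refer to a neighborhood of this $\bar x$. The main result follows.

**Theorem 2.1.** *Let $X^*$ be separable, and let $A$ be a nonempty norm closed affine subset of $X^*$.*

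(a) *$A$ carries a problem with uniformly continuous data if and only if $0\in A$.*

(b) *$A$ carries a problem with continuous data, $N=1$ and $g_1=-g_0$ if and only if $0\in\operatorname{cl}A^{(1)}$.*

(c) *$A$ carries a problem with continuous data if and only if $0\in\operatorname{cl}A^{(2)}$.*

(d) *$A$ carries a problem with lower semicontinuous data if and only if $0\in\operatorname{cl}^*A$.*

*In each case the problem can be chosen with real valued data and one constraint.*

The necessity holds more generally.

**Theorem 2.2.** *Let $X$ be an Asplund space, and let a convex set $A\subset X^*$ carry $\mathcal P$, with local solution $\bar x$.*

(a) *If the data are uniformly continuous, then $0\in\operatorname{cl}A$.*

(b) *If $N=1$ and $g_1=-g_0$, then $0\in\operatorname{cl}A^{(1)}$.*

(c) *If the data are continuous at $\bar x$, then $0\in\operatorname{cl}A^{(2)}$.*

(d) *In all cases, $0\in\operatorname{cl}^*A$.*

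Parts (a) and (d) of Theorem 2.2 are consequences of the known norm and weak-star fuzzy rules, and we include short proofs for completeness. We first compare the four conditions. Recall that $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$.

**Corollary 2.3.** *Let $X^*$ be separable, and consider the four classes of affine sets in Theorem 2.1.*

(i) *If $X$ is reflexive, they coincide.*

(ii) *If $X$ is quasi-reflexive but not reflexive, then classes* (b), (c), (d) *coincide and are strictly larger than class* (a).

(iii) *If $X$ is not quasi-reflexive, all four are different.*

*Proof.* In the dual of a reflexive space, closed convex sets are weak-star closed. This gives (i).

If $X$ is quasi-reflexive, then $M^{(1)}=\operatorname{cl}^*M$ for every subspace $M\subset X^*$ [13, Theorem 3]. Moreover, for $z\in X^{**}\setminus X$ the hyperplane $\{p:\langle z,p\rangle=1\}$ is weak-star dense and misses $0$. This gives (ii).

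Ostrovskii [12] proved that if $X$ is separable and not quasi-reflexive, then for each countable ordinal $\alpha$ there is a subspace $M\subset X^*$ with $M^{(\alpha)}\ne M^{(\alpha+1)}=X^*$. Take $\alpha=3$. We may replace $M$ by its norm closure. Then each inclusion in
$$M\subset\operatorname{cl}M^{(1)}\subset\operatorname{cl}M^{(2)}\subset\operatorname{cl}^*M$$
is strict. Indeed, taking derived sets of an equality would give $M^{(3)}=M^{(4)}$. Suitable translates of $M$ prove (iii). $\square$

*Remark 2.4.* (a) In case (iii) there is a closed affine set that carries a semicontinuous problem but no continuous one. The weak-star multiplier rule holds for semicontinuous data, so it cannot exclude this set. Theorem 2.2(c) therefore contains information that the weak-star rule lacks.

(b) Theorem 2.1 does not extend to all closed convex sets. Let $A$ be the closed convex hull of the unit vectors in $\ell_1=c_0^*$. Then $0\in A^{(1)}\setminus A$. Since $A$ is bounded, Lemma 2.6 below shows that data carried by $A$ would be Lipschitz near $\bar x$. This contradicts Theorem 2.2(a).

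The proofs of necessity use two standard facts. The first is the minimax theorem in the following form. Let $Q\subset X^*$ be convex and weak-star compact, and let $D\subset X$ be convex. If for each $v\in D$ some $p\in Q$ satisfies $\langle p,v\rangle\ge c$, then a single $p\in Q$ does so for all $v\in D$. The second is Ekeland's principle [6] followed by Fabian's fuzzy sum rule [7] for a lower semicontinuous and a Lipschitz function.

**Lemma 2.5.** *Let $X$ be Asplund, let $F$ be lower semicontinuous, and let $\psi$ be convex and Lipschitz. Suppose that $F+\psi$ is bounded below on a closed set $B$ and finite at $y\in B$, and that*
$$S:=\{w\in B:(F+\psi)(w)\le(F+\psi)(y)\}$$
*lies in the interior of $B$. Then for each $\eta>0$ there is $w\in S$ with this property: every neighborhood of $w$ contains points $w',w''$ for which some $p\in D_FF(w')$ and $q\in\partial\psi(w'')$ satisfy $\|p+q\|<\eta$.*

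From it we obtain a variant of Zagrodny's mean value theorem [17]. What matters is that the bound $K$ does not depend on $y$.

**Lemma 2.6.** *Let $X$ be Asplund. Let $g$ be lower semicontinuous and bounded below on $3rB_X$, with $D_Fg(x)\subset A$ there. Let $u\in rB_X$, and let $a,b$ be real numbers with $a<g(u)$. Then there is $K$ such that, for every $y\in rB_X$ with $g(y)<b$, some $p\in A$ satisfies*
$$\|p\|\le K,\qquad\langle p,u-y\rangle>a-b .$$

*Proof.* Put $m:=\inf_{3rB_X}g$. We may assume $m<b$. Choose $L$ so large that
$$Lr>b-m+|a-b|+1\quad\text{and}\quad g(w)+L\|w-u\|\ge a\ \text{ for all }w\in3rB_X .$$
Given $y$, choose $\gamma\in(a-b,a-b+1)$ with $\gamma<a-g(y)$, and set
$$\psi(w):=\min_{0\le t\le1}\big\{L\|w-y-t(u-y)\|-t\gamma\big\}.$$
This function is convex and $L$-Lipschitz, and $\psi(y)\le0$.

Suppose $w\in3rB_X$ and $g(w)+\psi(w)\le g(y)$. Then
$$L\operatorname{dist}(w,[y,u])\le b-m+|\gamma|<Lr,$$
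so $\|w\|<2r$. Also
$$\psi(w)<a-\gamma-g(w)\le L\|w-u\|-\gamma .$$
Hence, at all $w''$ near $w$, the minimum defining $\psi$ is attained at some $t<1$. For small $s>0$ this gives $\psi(w''+s(u-y))\le\psi(w'')-s\gamma$. Thus every $q\in\partial\psi(w'')$ satisfies $\langle q,u-y\rangle\le-\gamma$ and $\|q\|\le L$. Lemma 2.5 with a small $\eta$ now gives the conclusion, with $K=L+1$. $\square$

*Proof of Theorem 2.2.* Translate $\bar x$ to $0$ and replace each $g_i$ by $g_i-g_i(0)$. Choose $r>0$ so that on $3rB_X$ the data are bounded below, their subderivatives lie in $A$, and
$$\max_i g_i\ge0 .\tag{1}$$
The last requirement can be met because $0$ is a local solution. In cases (a) and (b), let the extra hypothesis also hold on $3rB_X$. Write $A_K:=\operatorname{cl}^*(A\cap KB_{X^*})$, and fix $\varepsilon>0$.

(d) Given $u\in rB_X$, choose $i$ with $g_i(u)\ge0$. Lemma 2.6 with $y=0$, $a=-\varepsilon$ and $b=\varepsilon$ gives $p\in A$ with $\langle p,u\rangle>-2\varepsilon$. Since $\varepsilon$ is arbitrary, $A$ is nonempty and no element of $X$ strictly separates it from $0$.

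(c) Choose $\delta\in(0,r)$ so that all $g_i<\varepsilon$ on $\delta B_X$. Fix $p_0\in A$ and put $\rho:=r\|p_0\|/\delta$.

Let $u\in rB_X$. By (1) and Lemma 2.6 there is $K$, depending on $u$, such that for each $y\in\delta B_X$ some $p\in A_K$ satisfies $\langle p,u-y\rangle\ge-2\varepsilon$. The minimax theorem gives $p\in A^{(1)}$ with
$$\langle p,u\rangle\ge\delta\|p\|-2\varepsilon .$$
If $\|p\|\le\rho$, put $p_u:=p$. Otherwise put $t:=\rho/\|p\|$ and $p_u:=(1-t)p_0+tp$, so that
$$\langle p_u,u\rangle\ge-r\|p_0\|+\delta\rho-2\varepsilon=-2\varepsilon .$$
In both cases
$$p_u\in A^{(1)},\qquad\|p_u\|\le\rho+\|p_0\|,\qquad\langle p_u,u\rangle\ge-2\varepsilon .$$

The norm bound is now independent of $u$. Apply the minimax theorem again, to $rB_X$ and the weak-star closure of $A^{(1)}\cap(\rho+\|p_0\|)B_{X^*}$. We obtain $q\in A^{(2)}$ with $\langle q,u\rangle\ge-2\varepsilon$ on $rB_X$. That is, $\|q\|\le2\varepsilon/r$.

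(b) Each $y\in rB_X$ satisfies $g_0(y)\le0$ or $g_1(y)\le0$. Apply Lemma 2.6 to both functions with $u=0$, $a=-\varepsilon$ and $b=\varepsilon$. We get one $K$ such that for each $y\in rB_X$ some $p\in A_K$ satisfies $\langle p,-y\rangle\ge-2\varepsilon$. By the minimax theorem, $A_K$ contains an element of norm at most $2\varepsilon/r$.

(a) On $B:=(3rB_X)^{N+1}$ define
$$F(x_0,\dots,x_N):=\frac1k\log\sum_{i=0}^Ne^{kg_i(x_i)},$$
where $k$ is so large that $F(0)\le\varepsilon$. Put $F:=\infty$ off $B$, and let
$$\psi(x_0,\dots,x_N):=L\sum_{i=1}^N\|x_i-x_0\|+\frac{2\varepsilon}r\|x_0\| .$$
Choose $\delta\in(0,r)$ so that each $g_i$ varies by at most $\varepsilon$ over distances at most $\delta$ in $3rB_X$. For large $L$, the inequality $F+\psi\le\varepsilon$ forces $\|x_i-x_0\|\le\delta$ for all $i$. Then $F\ge-\varepsilon$ by (1), and so $\|x_0\|\le r$. Thus Lemma 2.5 applies in $X^{N+1}$ with $y=0$.

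At an interior point of $B$, a subderivative of $F$ has components $\mu_ip_i$, where $p_i\in D_Fg_i(x_i)$ and $\mu_i=e^{kg_i(x_i)}/\sum_je^{kg_j(x_j)}$. The components of a subgradient of $\psi$ have a sum of norm at most $2\varepsilon/r$. Hence $A$ contains an element $\sum\mu_ip_i$ of norm at most $3\varepsilon/r$. $\square$

The converse depends on the following decomposition. For a linear subspace $M\subset X^*$ define the seminorm
$$|x|_M:=\sup\{\langle m,x\rangle:m\in M\cap B_{X^*}\}.$$

**Theorem 2.7.** *Let $X$ be separable and let $M\ne\{0\}$ be a norm closed subspace of $X^*$. Let $H:X\to[0,\infty)$ be lower semicontinuous with respect to $|\cdot|_M$. Then $H=f_0+f_1$, where the $f_j$ are real valued, norm lower semicontinuous, norm continuous wherever $H$ is, and*
$$D_Ff_j(x)\subset M\qquad\text{for all }x\in X,\ j=0,1 .$$

If $M$ is norming, that is, if $|\cdot|_M$ is an equivalent norm, then every nonnegative continuous $H$ qualifies. In an Asplund space the semicontinuity hypothesis is also locally necessary. Indeed, by Lemma 2.6 each $f_j$ is $|\cdot|_M$-lower semicontinuous on small balls.

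We split a series into two parts with rapidly oscillating sawtooth coefficients. Their nested zeros play the same role as in van der Waerden's nowhere differentiable function [16].

**Lemma 2.8.** *Let $X$ be a Banach space, and let $\ell\in X^*$ and $e\in X$ satisfy $\langle\ell,e\rangle=1$. For $k\ge1$ let $\psi_k\ge2^{-k}$ be continuous and bounded on bounded sets, with*
$$|\psi_k(x+te)-\psi_k(x)|\le C_k|t|\qquad(x\in X,\ t\in R).$$
*Suppose $\Psi:=\sum_k\psi_k$ is finite everywhere. Then $\Psi=F_0+F_1$, where the $F_j$ are nonnegative, lower semicontinuous, continuous wherever $\Psi$ is, and have the following property. If*
$$\liminf_{t\to0}\frac{F_j(x+te)-F_j(x)}{|t|}>-\infty,\tag{2}$$
*then there are $n$ and constants $\gamma_k\in[0,1]$ such that*
$$F_j=\sum_{k<n}\gamma_k\psi_k\qquad\text{on }x+\ker\ell .\tag{3}$$

*Proof.* For $j=0,1$ let $c_j(t):=\operatorname{dist}(t,j+2\mathbb Z)$, so that $c_0+c_1=1$. Put
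$$F_j(x):=\sum_{k\ge1}c_j(\lambda_k\langle\ell,x\rangle)\,\psi_k(x),$$
with $\lambda_k$ chosen inductively, starting from $\lambda_0:=1$. Once $\lambda_1,\dots,\lambda_{k-1}$ are fixed, there is $L_k$ such that the sum of the first $k-1$ terms of either series changes by at most $L_k|t|$ between $x$ and $x+te$, for $\|x\|\le k$ and $|t|\le1$. Let $\lambda_k$ be an odd multiple of $\lambda_{k-1}$ with $\lambda_k\ge2^k(L_k+k)$.

Both $F_j$ are sums of nonnegative continuous functions, so they are lower semicontinuous. Since $F_0+F_1=\Psi$, they are continuous wherever $\Psi$ is.

Fix $j$ and $x$. The sets $Z_k:=\lambda_k^{-1}(j+2\mathbb Z)$ increase with $k$. If $\langle\ell,x\rangle\in Z_n$ for some $n$, then (3) holds.

Otherwise, let $\langle\ell,x\rangle+t_k$ be a nearest point of $Z_k$. Then $0<|t_k|\le1/\lambda_k$, and the $k$th term of $F_j(x)$ is at least $2^{-k}\lambda_k|t_k|$. At $x+t_ke$, all terms of index at least $k$ vanish. So for $k\ge\|x\|$,
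$$F_j(x+t_ke)-F_j(x)\le(L_k-2^{-k}\lambda_k)|t_k|\le-k|t_k| ,$$
and (2) fails. $\square$

Let $\mathcal K$ be the convex cone of nonnegative Lipschitz functions on $X$ that are *upper* semicontinuous for the topology $\sigma(X,M)$.

**Lemma 2.9.** *Under the hypotheses of Theorem 2.7, $H$ is the pointwise sum of a series of members of $\mathcal K$.*

*Proof.* The functions $x\mapsto\inf_y\{H(y)+k|x-y|_M\}$ are nonnegative and increase to $H$. Their successive differences are nonnegative and $|\cdot|_M$-Lipschitz. A double series of nonnegative terms may be rearranged, so it suffices to treat an $H$ that is $L$-Lipschitz for $|\cdot|_M$.

Let $(a_i)$ be norm dense in $X$. For each $n$, choose a nonempty finite set $E_n\subset M\cap B_{X^*}$ such that $\nu_n(x):=\max_{m\in E_n}|\langle m,x\rangle|$ satisfies
$$\nu_n(a_i-a_j)\ge|a_i-a_j|_M-1/n\qquad(i,j\le n).$$
Define
$$H_n(x):=\min_{j\le n}\{H(a_j)+L\nu_n(x-a_j)\}.$$
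These functions are nonnegative, $\sigma(X,M)$-continuous and $L$-Lipschitz in norm. For $i\le n$ we have $H(a_i)-L/n\le H_n(a_i)\le H(a_i)$. Hence $H_n\to H$ pointwise.

It follows that the functions $I_k:=\inf_{n\ge k}H_n$ belong to $\mathcal K$ and increase to $H$. Since $I_k=\min(H_k,I_{k+1})$ and $H_k$ is $\sigma(X,M)$-continuous,
$$I_{k+1}-I_k=(I_{k+1}-H_k)^+\in\mathcal K .$$
The required series is $I_1+\sum_k(I_{k+1}-I_k)$. $\square$

*Proof of Theorem 2.7.* Write $H=\sum_k\varphi_k$ with $\varphi_k\in\mathcal K$. Choose $\ell\in M$ and $e\in X$ with $\langle\ell,e\rangle=1$. Apply Lemma 2.8 to $\psi_k:=\varphi_k+2^{-k}$, and set $f_j:=F_j-\frac12$. Only the inclusion in $M$ remains to be proved.

Let $p\in D_FF_j(x)$. Then (2) holds, so $F_j$ agrees on $x+\ker\ell$ with some $\varphi\in\mathcal K$. Given $\varepsilon>0$, there is therefore $r>0$ such that
$$\langle p,h\rangle\le\varphi(x+h)-\varphi(x)+\varepsilon r\qquad(h\in\ker\ell,\ \|h\|\le r).$$
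By upper semicontinuity there are $m_1,\dots,m_d\in M$ such that $\varphi(x+h)\le\varphi(x)+\varepsilon r$ whenever all $\langle m_i,h\rangle=0$. So $p$ has norm at most $2\varepsilon$ on the common kernel of $\ell,m_1,\dots,m_d$. By the Hahn–Banach theorem, $p$ is within $2\varepsilon$ of the span of these functionals. Since $M$ is closed, $p\in M$. $\square$

*Proof of Theorem 2.1.* The space $X$ is separable and Asplund, so necessity follows from Theorem 2.2. If $0\in A$, take $g_0=g_1=0$. This settles (a), and also the case where $A$ is a single point.

Now let $A=\xi+M$, with $M\ne\{0\}$ a closed subspace. In each remaining case we construct a $|\cdot|_M$-lower semicontinuous $H:X\to[0,\infty)$ such that
$$H(x)-H(0)+\langle\xi,x\rangle\ge0\qquad(x\in B_X).\tag{4}$$
By the definition of derived sets, elements of $M^{(1)}$ are $|\cdot|_M$-continuous, and elements of $M^{(2)}$ are $|\cdot|_{M^{(1)}}$-continuous. In particular, $|\cdot|_{M^{(1)}}$ is $|\cdot|_M$-lower semicontinuous.

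(b) Write $\xi=\sum\xi_n$ with $\xi_n\in M^{(1)}$ and $\sum\|\xi_n\|<\infty$. Put
$$H(x):=\sum_n\big(\|\xi_n\|-\langle\xi_n,x\rangle\big)^+ .$$
This function is norm continuous, and equality holds in (4).

(c) Write $\xi=\sum\xi_n$ with $\xi_n\in M^{(2)}$ and $\sum\|\xi_n\|<\infty$. Choose $k_n>0$ with $|\langle\xi_n,x\rangle|\le k_n|x|_{M^{(1)}}$, and put
$$H(x):=\sum_n\min\big\{\|\xi_n\|,\ k_n|x|_{M^{(1)}}\big\}.$$
This function is norm continuous, vanishes at $0$, and dominates $|\langle\xi,\cdot\rangle|$ on $B_X$.

(d) Put $H(x):=\|\xi\|$ if $|x|_M>0$, and $H(x):=0$ otherwise. Since $\xi\in\operatorname{cl}^*M$, it vanishes wherever $|\cdot|_M$ does. So (4) holds.

In each case, use Theorem 2.7 to write $2H=f_0+f_1$, and set
$$g_j:=f_j-f_j(0)+\langle\xi,\cdot\rangle\qquad(j=0,1).$$
All Fréchet subderivatives of $g_0$ and $g_1$ lie in $A$, and both functions vanish at $0$. By (4), $g_0+g_1\ge0$ on $B_X$, so $0$ is a local solution of $\mathcal P$. The data are continuous in cases (b) and (c), and in case (b) we have $g_1=-g_0$ on $B_X$. $\square$

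For one hyperplane in $\ell_1$, part (b) has an explicit example that can be checked directly.

**Example 2.10.** On $c_0$, with unit vectors $e_n$, let $\tau_k(x):=\sup_{n\ge k}x_n$ and
$$f(x):=\sum_{k\ge1}(-1)^k\big(\tau_k(x)-\tau_{k+1}(x)\big).$$
The tail from index $k$ is bounded in absolute value by the continuous function $\tau_k$, and $\tau_k\downarrow0$ pointwise. So $f$ is continuous.

Fix $x$ and $t>0$, and put
$$h_n:=t(e_1+\dots+e_n)+(\tau_n(x)-x_n)e_n .$$
Adding $h_n$ to $x$ raises $\tau_1,\dots,\tau_n$ by $t$ and leaves the other $\tau_k$ unchanged. Hence $f(x+h_n)-f(x)=(-1)^nt$. As $n\to\infty$, we have $\|h_n\|\to t$ and $\langle p,h_n\rangle\to t\sum_ip_i$ for each $p\in\ell_1$. Take $n$ odd for $f$ and even for $-f$, and then let $t\to0$. This shows that every Fréchet subderivative $p$ of $f$ or of $-f$ satisfies $\sum_ip_i\le-1$, so the hyperplane $\sum_ip_i=-1$ separates all of them from $0$. This is a half-space version of part (b). To put the subderivatives *on* the hyperplane we rely on Theorem 2.1.

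## 3. COUNTEREXAMPLES IN SMOOTH SPACES

A multiplier rule becomes weaker when its subderivatives are enlarged. We now extend Example 2.10 to subderivatives for all bornologies, without assuming separability.

**3.1. Notation and Terminology.** For $f:X\to R$, write $p\in D^-f(x)$ if $p\in X^*$ and
$$\langle p,h\rangle\le\liminf_{t\to0^+}\frac{f(x+th)-f(x)}t\qquad\text{for every }h\in X .$$
This set contains $D_Ff(x)$. It also contains the viscosity subderivatives $D_\beta f(x)$ of [2, Definition 3.1] for every bornology $\beta$.

By the *weak multiplier rule* for a subderivative $D$ we mean the following statement. Whenever $\bar x$ is a local solution of $\mathcal P$ with continuous data, $\varepsilon>0$, and $V$ is a weak neighborhood of $0$ in $X^*$, there are $x_i\in\bar x+\varepsilon B_X$ and $\mu_i\ge0$ with $\sum\mu_i=1$ such that
$$0\in\sum_{i=0}^N\mu_iDg_i(x_i)+V .$$
For reflexive $X$ this is a special case of [2, Theorem 2.1], for $D_F$ and for every $D_\beta$.

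**3.2. Failure of the Weak Multiplier Rule.**

**Theorem 3.1.** *Let $X$ be a Banach space, and suppose that $z\in X^{**}$ is not weak-star sequentially continuous on $X^*$. Then there is a continuous $f:X\to R$ such that*
$$\langle z,p\rangle\le-1\qquad\text{for all }x\in X\text{ and all }p\in D^-f(x)\cup D^-(-f)(x).$$

The proof is in Section 3.3.

**Corollary 3.2.** (a) *The weak multiplier rule for $D_F$ holds in a Banach space $X$ if and only if $X$ is reflexive.*

(b) *Let $X$ have an equivalent Gâteaux smooth norm, and let $\beta$ be any bornology. The weak multiplier rule for $D_\beta$ holds in $X$ if and only if $X$ is reflexive.*

*Proof.* Sufficiency is due to [2]. Suppose that $X$ is not reflexive, and that it is Asplund or has an equivalent Gâteaux smooth norm. Then $B_{X^*}$ is weak-star sequentially compact ([5, Chapter XIII], [9]). By the Eberlein–Šmulian theorem it is not weakly sequentially compact. So some weak-star convergent sequence fails to converge weakly, and Theorem 3.1 applies to some $z$.

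Every $\bar x\in X$ minimizes $f$ subject to $f(\bar x)-f(x)\le0$. Every residual $p$ of this problem satisfies $\langle z,p\rangle\le-1$. Hence the rule fails for $V=\{p:|\langle z,p\rangle|<1\}$.

It remains to treat (a) when $X$ is not Asplund. Then $X$ has an equivalent norm that is nowhere Fréchet differentiable [4, Chapter I]. The negative of this norm has no Fréchet subderivatives. So the rule fails for the problem of minimizing $-\|x\|$ subject to $\|x\|-1\le0$. $\square$

*Remark 3.3.* The function $f$ is a viscosity solution of $-\langle z,Df\rangle=c$ for every $c\in[-1,1]$ at once. Tran and Yu [14] recently found this behavior in dimension four, for a bounded smooth Hamiltonian. As they recall, it cannot occur in finite dimensions for a convex or uniformly continuous Hamiltonian. Here the Hamiltonian is a bounded linear functional.

**3.3. Proof of Theorem 3.1.** After passing to a subsequence and rescaling, we have a weak-star null sequence $(s_i)$ in $X^*$ with $\langle z,s_i\rangle=1$. Choose $\ell\in X^*$ and $e\in X$ with $\langle z,\ell\rangle=0$ and $\langle\ell,e\rangle=1$. Replacing $s_i$ by $s_i-\langle s_i,e\rangle\ell$, we may also assume $\langle s_i,e\rangle=0$. We first find directions in $X$ that imitate $z$.

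**Lemma 3.4.** *For each finite dimensional subspace $E\subset X^*$ there is $h\in X$ such that $\langle q,h\rangle=\langle z,q\rangle$ for all $q\in E$, and $\langle s_i,h\rangle\ge0$ for all $i$.*

*Proof.* Let $\Gamma:=\{\sum\mu_is_i:\mu\in\ell_1,\ \mu\ge0\}$. The map $\mu\mapsto\sum\mu_is_i$ is the adjoint of an operator from $X$ to $c_0$, so it is weak-star continuous. For $\mu\ge0$ we have $\|\mu\|_1=\langle z,\sum\mu_is_i\rangle$. It follows that $\Gamma$ meets each closed ball in a weak-star compact set. By the Krein–Šmulian theorem, $\Gamma$ is weak-star closed. By the bipolar theorem, $\Gamma$ is the set of functionals that are nonnegative on the cone
$$W:=\{h\in X:\langle s_i,h\rangle\ge0\text{ for all }i\}.$$

If the lemma fails, then $z|_E$ lies outside the image of $W$ in $E^*$. Finite dimensional separation gives a nonzero $q\in E$ that is nonnegative on $W$ and has $\langle z,q\rangle\le0$. But then $q\in\Gamma\setminus\{0\}$, so $\langle z,q\rangle>0$, a contradiction. $\square$

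*Proof of Theorem 3.1.* Define
$$\tau_k(x):=\sup_{i\ge k}\langle s_i,x\rangle,\qquad T_k:=\tau_k+\sqrt{\tau_k},\qquad\theta_k:=2-2^{-k},$$
and
$$\psi_k:=\theta_k(T_k-T_{k+1})+2^{-k}.$$
The $T_k$ are continuous, bounded on bounded sets, constant in the direction $e$, and decrease pointwise to $0$. The tail of $\Psi:=\sum\psi_k$ from index $k$ is at most $2T_k+2^{1-k}$, so $\Psi$ is continuous. Take $F_0,F_1$ from Lemma 2.8 and put $f:=F_0-F_1$. This function is continuous.

Let $g$ be $f$ or $-f$, so that $g=2F_j-\Psi$ for some $j$. Let $p\in D^-g(x)$. Since $\Psi$ is constant in the direction $e$, condition (2) holds. By (3), for every sufficiently large $n$ we have on $x+\ker\ell$
$$g=\text{const}+\sum_{k<n}a_k(T_k-T_{k+1})-\sum_{k\ge n}\theta_k(T_k-T_{k+1}),\qquad|a_k|\le\theta_{n-1}.$$

For $h\in\ker\ell$ and $t>0$ write $\Delta_k:=T_k(x+th)-T_k(x)$. Suppose that
$$\Delta_1\le\dots\le\Delta_n\quad\text{and}\quad\Delta_k\ge0\ \text{ for all }k.\tag{5}$$
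Since $\Delta_k\to0$ and $\theta_k$ increases, summation by parts gives
$$g(x+th)-g(x)\le\theta_{n-1}(\Delta_n-\Delta_1)-\theta_n\Delta_n\le-\Delta_1-2^{-n}\Delta_n .\tag{6}$$

*Case 1: $\tau_k(x)=0$ for some $k$.* We show that this is impossible. Take $n$ large enough that $\tau_n(x)=0$, and let $Y$ be the common kernel of $\ell,s_1,\dots,s_{n-1}$. For $h\in Y$ and $k\le n$,
$$\Delta_k=\big(T_n(x+th)-T_k(x)\big)^+ .$$
For $k>n$ we have $\Delta_k\ge0$, because $T_k(x)=0$. So (5) holds.

Since $p\in D^-g(x)$, inequality (6) yields $\tau_n(x+th)\le C_ht^2$ for all small $t>0$, with a constant $C_h$ depending on $h$. Put $t_i:=|\langle s_i,x\rangle|^{1/2}+1/i$, which tends to $0$. For large $i$,
$$t_i\langle s_i,h\rangle\le\tau_n(x+t_ih)+|\langle s_i,x\rangle|\le(C_h+1)t_i^2 .$$
Applying this to $\pm h$ shows that $(s_i/t_i)$ is pointwise bounded on $Y$. By the uniform boundedness principle, $\|s_i|_Y\|\to0$. Since $Y$ has finite codimension and $(s_i)$ is weak-star null, $\|s_i\|\to0$. This contradicts $\langle z,s_i\rangle=1$.

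*Case 2: $\tau_k(x)>0$ for all $k$.* Fix $n$ as above and choose $m\ge n$ with $\tau_{m+1}(x)<\tau_n(x)$. Apply Lemma 3.4 to the span of $\ell,p,s_1,\dots,s_m$. We obtain $h\in\ker\ell$ with
$$\langle p,h\rangle=\langle z,p\rangle,\qquad\langle s_i,h\rangle=1\ \ (i\le m),\qquad\langle s_i,h\rangle\ge0\ \ (i>m).$$
Thus all $\Delta_k\ge0$. By the choice of $m$, for small $t>0$ we have $\tau_k(x+th)=\tau_k(x)+t$ for every $k\le n$. Concavity of $\tau\mapsto\tau+\sqrt\tau$ now gives
$$t\le\Delta_1\le\dots\le\Delta_n .$$
By (6), $g(x+th)-g(x)\le-t$. Therefore $\langle z,p\rangle=\langle p,h\rangle\le-1$. $\square$
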